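\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemstatement}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Converse Higher-Order Comparison Lemma for Perturbed Systems:\\ Prediction Horizons and the Quasi-Analytic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Region-based self-triggered control predicts a triggering function from finitely many of its Lie derivatives, through a linear comparison system. We determine how far ahead such a prediction can be accurate. Consider a smooth system with bounded measurable disturbances. Suppose that, on an invariant set, the $j$-th derivatives of the vector field and of the output are bounded by $Bj!\,\ell_1\cdots\ell_j$ and $Mj!\,\ell_1\cdots\ell_j$, with $\ell_j$ nondecreasing, and let $S_p=\sum_{j\le p}1/(j\ell_j)$. We construct an explicit monotone linear system of order $p$ that bounds the worst-case output, and matches it within any prescribed error up to time $(S_p-c)/(20B)$. Here $c$ depends neither on $p$ nor on the dimension. For some system with the same constants, no bound built from derivatives of order less than $p$ is accurate beyond time $4S_p/B$. Thus, higher-order comparison is arbitrarily tight on every bounded horizon, throughout the class, if and only if the class is quasi-analytic, i.e. $S_\infty=\infty$. For quasi-analytic systems on compact sets, we deduce that the worst-case isochronous partition can be recovered from Lie derivatives, and that exponential stability under arbitrary switching is equivalent to a higher-order inequality for $|x|^2$.
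\end{abstract}

\section{Introduction}
Event-Triggered Control (ETC) updates the input when a \textit{triggering function} $\phi$ of the state reaches zero \cite{tabuada}. Self-Triggered Control (STC) must anticipate this instant from a single measurement. For nonlinear systems the trajectory is not available in closed form, but the Lie derivatives of $\phi$ at the measured state are. Anta and Tabuada \cite{anta} proposed to use them as the initial condition of a linear system whose output bounds $\phi$. Delimpaltadakis and Mazo \cite{source} observed that the underlying lemma is incorrect, and repaired it by requiring non-negative coefficients, following Gunderson \cite{gunderson}. With the repaired lemma they approximated \textit{isochronous manifolds}, the level sets of the inter-event time, and obtained a region-based STC scheme.

These lemmas give sufficient conditions. They do not say whether the bound approaches the true evolution as the order grows. Under disturbances the gap is wider. The extension \cite{perturbed} uses first-order comparison only, because higher time derivatives of $\phi$ would involve derivatives of the disturbance, which need not exist.

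The same question arises in stability theory. Butz \cite{butz} replaced $\dot V<0$ by a sign condition on a combination of several derivatives of $V$; see also \cite{meigoli,ahmadi}. The appeal of this approach is that $V$ can be kept simple. However, converse theorems such as \cite{peet} construct a new function $V$ from approximations of the flow. They do not show that the derivatives of a fixed function suffice.

In this work we answer both questions. Our contributions are as follows:
\begin{itemize}
\item We give a comparison lemma of arbitrary order for measurable disturbances (Lemma \ref{lem:comparison}). Without disturbances it has the form used in \cite{anta,source}, with \emph{negative} coefficients. We show that non-negative coefficients cannot give a converse, even for analytic data (Proposition \ref{prop:nonneg}).
\item We prove a converse on invariant sets, with explicit coefficients and dimension-free constants (Theorem \ref{thm:converse}). For each class of derivative bounds in Assumption \ref{ass:1}, its horizon is optimal up to an absolute factor and an additive term independent of the order (Theorem \ref{thm:lower}).
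\item For quasi-analytic perturbed ETC systems whose trajectories stay in a given ball between events, we obtain regions that exhaust the worst-case isochronous regions (Theorem \ref{thm:stc}).
\item For quasi-analytic systems on compact invariant sets, we prove a converse to Butz's condition for exponential stability. It allows arbitrary switching and loses arbitrarily little of the decay rate (Theorem \ref{thm:stability}).
\end{itemize}
The main step is Theorem \ref{thm:euler}. It shows that products of explicit Euler operators $1+h_k\Lie_{d_k}$ of \emph{non-commuting} vector fields follow the true trajectories, with an error independent of the number of factors, if the steps decrease at a suitable rate.

Several ingredients have a history. Cascades of first-order factors are standard for high-order barrier functions \cite{nguyen,xiao}. In \cite{agrawal} the worst input is taken at each stage and the result is differentiated; we instead maximize only after all differentiations. For linear systems, Euler steps underlie the auxiliary system of \cite{blanchini}. For one variable or one operator, products of first-order factors and reconstruction from derivatives are classical \cite{hirschman,badalyan,nussbaum}. Our lower bound adapts the convolution construction in the Denjoy--Carleman theorem \cite[Section 1.3]{hormander}. Linear models that go beyond the Taylor radius of a single vector field are studied in \cite{jungers,zhu}. With inputs, the convergence theorems for the Chen--Fliess series and related expansions in \cite{beauchard,leborgne} are local in time. To our knowledge, the converse for non-commuting vector fields is new.

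\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean norm is $|x|$. The $j$-th derivative $D^jg(z)$ is a $j$-linear map, and $\|D^jg(z)\|$ is its supremum over unit vectors. Given a set $\Omega$, we write
\[
[g]_j:=\frac1{j!}\sup_{z\in\Omega}\|D^jg(z)\|.
\]
For a family of vector fields $F(\cdot,d)$, the Lie derivative with \emph{frozen} parameter is $\Lie_dg(z):=Dg(z)F(z,d)$. We write $\Lie$ when there is no parameter.

\subsection{Perturbed Systems}
Consider a system with output $\phi(\xi(t))\in\real$:
\begin{equation}\label{system}
\dot\xi(t)=F(\xi(t),d(t)),\qquad d(t)\in\Delta,
\end{equation}
where $\Delta\subset\real^{n_d}$ is compact and $d(\cdot)$ is measurable. Its solution from $x$ is $\xi(t;x,d)$. The worst-case output and its running maximum are
\[
\bar\phi(x,t):=\sup_{d(\cdot)}\phi(\xi(t;x,d)),\qquad
\hat\phi(x,t):=\sup_{0\le s\le t}\bar\phi(x,s).
\]

\begin{assumption}\label{ass:1}
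An open set $U$ and a closed set $\Omega\subset U$ are given, such that:
\begin{itemize}
\item[(i)] $\phi$ is smooth on $U$, and $F$ and all its derivatives in $\xi$ are continuous on $U\times\Delta$.
\item[(ii)] Every solution starting in $\Omega$ exists and stays in $\Omega$ for all $t\ge0$.
\item[(iii)] There are $B,M>0$ and $0<\ell_1\le\ell_2\le\cdots$ such that, with $W_0=1$ and $W_j=\ell_1\cdots\ell_j$,
\[
[F(\cdot,d)]_j\le BW_j,\qquad [\phi]_j\le MW_j,\qquad \forall j\ge0,\ \forall d\in\Delta.
\]
\end{itemize}
\end{assumption}
We set
\begin{equation}\label{Sp}
S_p:=\sum_{j=1}^p\frac1{j\ell_j},
\end{equation}
and call the data \textit{quasi-analytic} if $S_\infty=\infty$. This is the Denjoy--Carleman condition.

\begin{remark}
If $\Omega$ is compact, (iii) holds for some sequence $\ell$, so it only measures smoothness. If, in addition, $F$ and $\phi$ are analytic near $\Omega\times\Delta$ and $\Omega$, then $\ell_j$ can be taken constant. In that case $S_p$ grows like $\log p$ and the data are quasi-analytic. Item (ii) is removed for ETC systems in Section \ref{sec:stc}.
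\end{remark}

\subsection{The Bounding Lemma}
Suppose that there is no disturbance and that
\begin{equation}\label{delta}
\Lie^p\phi(z)\le\sum_{i=0}^{p-1}\delta_i\Lie^i\phi(z)+\delta_p,\qquad\forall z\in\Omega.
\end{equation}
Let $\psi(x,t)$ solve
\begin{equation}\label{psi}
\psi^{(p)}=\sum_{i=0}^{p-1}\delta_i\psi^{(i)}+\delta_p,\qquad
\psi^{(i)}(x,0)=\Lie^i\phi(x)\quad(i<p).
\end{equation}
The bounding lemma of \cite{source} states that, if all $\delta_i\ge0$, then $\phi(\xi(t;x))\le\psi(x,t)$ while the trajectory stays in the ball on which \eqref{delta} holds.

\section{Problem Statement}
We say that $\psi(x,t)$ is a \textit{bound of order $p$} if $\psi\ge\bar\phi$ on $\Omega\times[0,\infty)$, and $\psi$ depends on $x$ only through the values $\Lie_{d_k}\cdots\Lie_{d_1}\phi(x)$ with $k<p$ and $d_i\in\Delta$. The dependence may be nonlinear and tailored to the system. The bound is \textit{$\epsilon$-tight up to $T$} if $\psi\le\bar\phi+\epsilon$ on $\Omega\times[0,T]$.

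\begin{problemstatement}
Under Assumption \ref{ass:1}, determine up to which time a bound of order $p$ can be guaranteed to be $\epsilon$-tight, and construct a linear comparison system that attains this time.
\end{problemstatement}

\section{Higher-Order Comparison under Disturbances}
\subsection{Non-Negative Coefficients Do Not Suffice}
We first show that the conservatism of the existing lemma cannot be removed by raising the order or by a better search for the coefficients.

\begin{proposition}\label{prop:nonneg}
Consider $\dot z=\mathrm iz$ on the closed unit disc of $\mathbb C\simeq\real^2$, with $\phi(z)=\operatorname{Re}\frac{2+z}{2-z}$. For every $p\ge1$ and all non-negative coefficients satisfying \eqref{delta}, there is an $x$ with $|x|=1$ such that
\[
\psi(x,16)-\phi(\xi(16;x))\ge\tfrac12 .
\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\subsection{A Bounding Lemma for Measurable Disturbances}
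Fix \textit{gains} $\lambda_1,\dots,\lambda_p>0$, and let $h_k:=1/\lambda_k$ and $t_k:=h_1+\dots+h_k$, with $t_0=0$. For a word $w=(d_1,\dots,d_k)\in\Delta^k$, define
\begin{equation}\label{words}
\phi_w:=(1+h_k\Lie_{d_k})\cdots(1+h_1\Lie_{d_1})\phi,\qquad
Y_k(z):=\max_{w\in\Delta^k}\phi_w(z),
\end{equation}
with $Y_0=\phi$. Each $Y_k$ is continuous. The letters of $w$ are constants, so no disturbance is ever differentiated.

\begin{lemma}\label{lem:comparison}
Let Assumption \ref{ass:1}(i) hold. Suppose that, for some $\kappa\ge0$ and $\delta\in\real$,
\begin{equation}\label{closure}
Y_p(z)\le\kappa\phi(z)+\delta,\qquad\forall z\in\Omega.
\end{equation}
Let $\psi_0,\dots,\psi_{p-1}$ solve the monotone linear system
\begin{equation}\label{chain}
\dot\psi_{k-1}=\lambda_k(\psi_k-\psi_{k-1})\quad(k=1,\dots,p),\qquad
\psi_p:=\kappa\psi_0+\delta,
\end{equation}
with $\psi_k(0)\ge Y_k(x)$ for $k<p$. Then, for every disturbance and every $k\le p$, we have $Y_k(\xi(t;x,d))\le\psi_k(t)$ while the trajectory stays in $\Omega$. In particular, $\phi(\xi(t;x,d))\le\psi_0(t)$.
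\end{lemma}
\begin{proof}
For $w\in\Delta^{k-1}$ and almost every $t$,
\[
\tfrac{d}{dt}\phi_w(\xi)=\Lie_{d(t)}\phi_w(\xi)
=\lambda_k\big(\phi_{(w,d(t))}-\phi_w\big)(\xi)
\le\lambda_k(Y_k-\phi_w)(\xi).
\]
Integrating and then maximizing over $w$, we get
\[
Y_{k-1}(\xi(t))\le e^{-\lambda_kt}Y_{k-1}(x)+\int_0^t\lambda_ke^{-\lambda_k(t-s)}Y_k(\xi(s))\,ds.
\]
The functions $\psi_k$ satisfy the corresponding equalities. Let $u(t):=\max_{k<p}\max\{Y_k(\xi(t))-\psi_k(t),0\}$. By \eqref{closure}, $Y_p(\xi(t))-\psi_p(t)\le\kappa u(t)$. Hence $u(t)\le C\int_0^tu(s)\,ds$ for a constant $C$, and $u\equiv0$ by Gr\"onwall's inequality.
\end{proof}

\begin{remark}\label{rem:signs}
Without disturbances and with $\kappa=0$, inequality \eqref{closure} reads $\prod_k(\Lie+\lambda_k)\phi\le\delta\prod_k\lambda_k$. This is \eqref{delta} with $\delta_0,\dots,\delta_{p-1}<0$. If $\psi_k(0)=Y_k(x)$, then $\psi_0$ is exactly the function in \eqref{psi}. As in \cite{source}, validity comes from monotonicity, but in the coordinates $Y_k$ instead of $\Lie^k\phi$.
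\end{remark}

\textit{Example:} Let $\dot\xi_1=\xi_2$, $\dot\xi_2=d\in[-1,1]$ and $\phi=\xi_1$. Then $\phi_w(x)=x_1+t_kx_2+\sum_{i\le k}h_it_{i-1}d_i$, and
\[
Y_k(x)=x_1+t_kx_2+\tfrac12t_k^2-\tfrac12\sum_{i\le k}h_i^2
=\bar\phi(x,t_k)-\tfrac12\sum_{i\le k}h_i^2 .
\]
Thus $Y_k$ approximates the worst-case output at time $t_k$.\hfill$\blacksquare$

\section{The Converse}
\subsection{Selecting the Gains}
For nonlinear systems, each factor in \eqref{words} costs one derivative, so the steps must be matched to the growth of the derivatives. Fix an integer $m\ge4$, which sets the accuracy, and select
\begin{equation}\label{gains}
\lambda_k:=20B\,(m+k)\,\ell_{2(m+k)},\qquad k\ge1.
\end{equation}
For $w=(d_1,\dots,d_k)$, let $d_w$ be the disturbance that equals $d_k$ for $h_k$ time units, then $d_{k-1}$ for $h_{k-1}$ time units, and so on, ending with $d_1$.

\begin{theorem}\label{thm:euler}
Let Assumption \ref{ass:1} hold, with the gains \eqref{gains}. For every $k\ge0$, $w\in\Delta^k$ and $x\in\Omega$:
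\begin{equation}\label{shadow}
\big|\phi_w(x)-\phi(\xi(t_k;x,d_w))\big|\le\frac{M}{10\sqrt m}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The estimate is uniform in $k$, and no contraction of the flow is assumed. The idea of the proof is the following. Composition with the flow does not increase a supremum over $\Omega$. Since $1+h\Lie_d$ agrees with this composition to first order, derivatives of higher order enter the estimates only with weight $h^2$. This allows us to propagate a sharp bound on the first $m+k$ derivatives. The next three are supplied at every stage by a crude bound.

\subsection{Tightness of the Bound}
We can now state the main result.

\begin{theorem}\label{thm:converse}
Let Assumption \ref{ass:1} hold, with the gains \eqref{gains}, and let $p\ge1$. Then \eqref{closure} holds with $\kappa=0$ and $\delta=2M$. Let $\psi(x,t)$ and $\mu(x,t)$ be the component $\psi_0$ of \eqref{chain}, with these values of $\kappa,\delta$ and with initial conditions $Y_k(x)$ and $\max_{j\le k}Y_j(x)$, respectively. Then $\psi\ge\bar\phi$ and $\mu\ge\hat\phi$ on $\Omega\times[0,\infty)$, and
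\begin{equation}\label{tight}
\psi\le\bar\phi+\frac{2M}{\sqrt m},\qquad
\mu\le\hat\phi+\frac{2M}{\sqrt m}\qquad\text{on }\Omega\times[0,T_p],
\end{equation}
where
\begin{equation}\label{horizon}
T_p:=t_p-\frac1{20B\ell_1}\ \ge\ \frac{S_p-S_{2m+1}-1/\ell_1}{20B}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}\label{rem:cost}
Once $B$, $M$ and $\ell$ are known, no feasibility problem has to be solved. For analytic data, $\ell_j\equiv\ell$, the bound is $\epsilon$-tight up to $T$ as soon as
\[
m\ge\max\{4,\,4M^2/\epsilon^2\},\qquad p\ge(m+1)\,e^{20B\ell T+1}.
\]
The dimension enters only through $B$, $M$ and $\ell$. If $F$ is affine in $d$ and $\Delta$ is a polytope, then $\phi_w$ is affine in each letter, and the maximum in \eqref{words} is attained at vertices. The number of such words is exponential in $p$. We therefore make no claim of computational efficiency at high orders.
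\end{remark}

\subsection{The Horizon Cannot Be Improved}
The growth of the horizon with $p$ in \eqref{horizon} is not an artifact of linear comparison. It limits every method that uses the same information.

\begin{theorem}\label{thm:lower}
Let $B$, $M$ and $\ell$ be as in Assumption \ref{ass:1}, and let $p\in\mathbb N\cup\{\infty\}$ satisfy $S_p<\infty$. There is an unperturbed planar system that satisfies Assumption \ref{ass:1} with these constants, and a state $x\in\Omega$, such that every bound $\psi$ of order $p$ satisfies
\[
\psi(x,t)\ge\bar\phi(x,t)+M/2,\qquad\forall t\ge4S_p/B.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For fixed $\epsilon<M/2$, the answer to the Problem Statement is therefore $S_p/B$, up to a factor between $1/20$ and $4$ and an additive term independent of $p$. In this sense disturbances do not shorten the horizon, and nonlinear predictors do not lengthen it.

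\begin{corollary}\label{cor:iff}
Fix a nondecreasing positive sequence $\ell$. The following are equivalent:
\begin{itemize}
\item[(a)] For every system satisfying Assumption \ref{ass:1} with this sequence, and all $\epsilon,T>0$, some bound of finite order is $\epsilon$-tight up to $T$.
\item[(b)] $S_\infty=\infty$.
\end{itemize}
When they hold, the bound can be taken from Lemma \ref{lem:comparison}.
\end{corollary}
\begin{proof}
Under (b), choose $m$ with $2M/\sqrt m\le\epsilon$, and then $p$ with $T_p\ge T$. If (b) fails, apply Theorem \ref{thm:lower} with $p=\infty$.
\end{proof}

\section{Isochronous Partitions of Perturbed Systems}\label{sec:stc}
Consider a plant $\dot\zeta=f(\zeta,u,d)$ with held input $u=\upsilon(\zeta+\varepsilon)$, where $\varepsilon$ is the measurement error. Between two samples, the extended state $\xi=(\zeta,\varepsilon)$ obeys \eqref{system} with $F=(f,-f)$. It starts from $(x,0)$, which we abbreviate to $x$. Following \cite{perturbed}, the inter-event time is the first time at which the worst-case triggering function reaches zero:
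\[
\tau(x):=\sup\{t\ge0:\ \hat\phi(x,t)<0\}.
\]
Given times $\tau_1<\dots<\tau_q$, region-based STC requires regions $\reg_i$ on which $\tau_i\le\tau(x)$.

\begin{assumption}\label{ass:2}
There are radii $0<r_1<r_2$ and a compact set $\mathrm Z$ of measured states such that:
\begin{itemize}
\item Items (i) and (iii) of Assumption \ref{ass:1} hold on $\Omega=\{|\xi|\le r_2\}$, with $S_\infty=\infty$.
\item For $x\in\mathrm Z$ we have $\phi(x,0)<0$, and every solution from $(x,0)$ stays in $\{|\xi|\le r_1\}$ until $\phi$ first vanishes along it.
\end{itemize}
\end{assumption}

The second item plays the role of the set $\Xi$ in \cite{source}. Homogeneity is not needed, and the held system may leave $\Omega$ after the event. To restore invariance, fix an integer $\nu\ge1$ and replace $F$ by $\chi F$, where
\begin{equation}\label{chi}
\chi(\xi):=\frac{1-(|\xi|/r_2)^{2\nu}}{1-(r_1/r_2)^{2\nu}}.
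\end{equation}
The boundary of $\Omega$ now consists of equilibria. Since $\chi$ is a polynomial and $W_{j-i}\le\ell_1^{-i}W_j$, Leibniz's rule shows that $\chi F$ satisfies Assumption \ref{ass:1} with the same $\ell$ and a new constant $B$. Let $\mu$ be the function of Theorem \ref{thm:converse} for this system, and define
\begin{equation}\label{regions}
\reg_i:=\{x\in\mathrm Z:\ \mu(x,\tau_i)\le0<\mu(x,\tau_{i+1})\},
\end{equation}
omitting the second inequality for $i=q$.

\begin{theorem}\label{thm:stc}
Let Assumption \ref{ass:2} hold.
\begin{itemize}
\item[(a)] For all $\nu\ge1$, $m\ge4$, $p\ge1$ and $x\in\mathrm Z$, the function $\mu(x,\cdot)$ is strictly increasing and has exactly one zero. The regions \eqref{regions} are disjoint, and $\tau_i\le\tau(x)$ on $\reg_i$.
\item[(b)] Given compact sets $Q_i\subset\{x\in\mathrm Z:\tau(x)>\tau_i\}$, the parameters can be chosen so that $Q_i\subset\reg_i\cup\dots\cup\reg_q$ for every $i$.
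\end{itemize}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Thus the membership tests have the same form as in \cite{source}, and every state in $Q_i$ is assigned a time of at least $\tau_i$. Neither continuity of $\tau$ nor transversality of the events is required.

\section{Higher-Order Lyapunov Inequalities}
With $\kappa>0$, the chain \eqref{chain} closes into a cycle, and a finite order gives decay for all time. In this section $\phi(z)=|z|^2$. For $\gamma>0$ and gains $\lambda_k>2\gamma$, let $v_k:=\prod_{i\le k}(1-2\gamma h_i)$, with $v_0=1$, and consider
\begin{equation}\label{lyap}
(1+h_p\Lie_{d_p})\cdots(1+h_1\Lie_{d_1})|z|^2\le v_p|z|^2,
\qquad\forall z\in\Omega,\ \forall d_1,\dots,d_p\in\Delta.
\end{equation}

\begin{theorem}\label{thm:stability}
Let Assumption \ref{ass:1} hold, with $\Omega$ compact, $0\in\Omega$ and $F(0,d)=0$ for all $d\in\Delta$.
\begin{itemize}
\item[(a)] If \eqref{lyap} holds, then $V:=\max_{k<p}Y_k/v_k$ satisfies, on $\Omega$ and for some $C'$,
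\[
|x|^2\le V(x)\le C'|x|^2,\qquad V(\xi(t;x,d))\le e^{-2\gamma t}V(x).
\]
\item[(b)] Suppose that $S_\infty=\infty$ and that $|\xi(t;x,d)|\le Ce^{-\gamma_0t}|x|$ for all $x\in\Omega$, $t\ge0$ and $d(\cdot)$. Then, for every $\gamma\in(0,\gamma_0)$, there are $p$ and gains for which \eqref{lyap} holds.
\end{itemize}
Moreover, for every $\ell$ with $S_\infty<\infty$, there is an exponentially stable planar system, satisfying the hypotheses with a constant multiple of $\ell$, for which \eqref{lyap} fails for all $p$, $\gamma$ and gains.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
Without disturbances, expanding \eqref{lyap} gives constants $c_i>0$ such that
\[
c_1\Lie|z|^2+c_2\Lie^2|z|^2+\dots+c_p\Lie^p|z|^2\le-(1-v_p)|z|^2\qquad\text{on }\Omega.
\]
This is Butz's condition \cite{butz}, at order $p$, for the fixed function $|z|^2$. By (b), it is necessary for exponential stability of an analytic system on a compact invariant set of any size.
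\end{remark}

\section{Conclusion and Future Work}
We extended higher-order comparison to measurable disturbances and proved a converse on invariant sets. Lie derivatives of order less than $p$ predict the worst-case output for a time proportional to $S_p/B$. An explicit monotone linear system attains this horizon, and every bounded horizon is attainable throughout a class exactly when the class is quasi-analytic. The gains \eqref{gains} were chosen for a short proof, whereas Lemma \ref{lem:comparison} is valid for all gains. Optimizing them at low orders, and pruning the words in \eqref{words}, remain open.

\appendix
\section{Appendix}
We first collect two estimates on the derivatives of $\phi_w$. Assumption \ref{ass:1} and the gains \eqref{gains} are in force in the first subsection.

\subsection{Derivative Estimates}
For a smooth function $v$ and unit vectors $e_1,\dots,e_j$, Leibniz's rule gives
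\begin{equation}\label{leibniz}
D^j(\Lie_dv)[e_1,\dots,e_j]=\sum_{I\subset\{1,\dots,j\}}D^{j-|I|+1}v\big[e_{I^c},\,D^{|I|}F[e_I]\big].
\end{equation}
On $\Omega$, the terms with $|I|=i$ contribute at most $j!\,BW_i\,(j-i+1)[v]_{j-i+1}$ in total. The term with $I=\emptyset$ equals $\Lie_dg$, where $g=D^jv[e_1,\dots,e_j]$.

\begin{lemma}\label{lem:crude}
For $w\in\Delta^k$ and $j\ge1$, we have $[\phi_w]_j\le M2^k(2\ell_{j+k})^j$.
\end{lemma}
\begin{proof}
We claim that, for any $s$ letters,
\begin{equation}\label{majorant}
[\Lie_{d_s}\cdots\Lie_{d_1}\phi]_j\le MB^sW_{j+s}\,(2s-1)!!\binom{2s+j}{j},\qquad j\ge0,
\end{equation}
where $(-1)!!=1$. For $s=0$ this is Assumption \ref{ass:1}(iii). Since $\ell$ is nondecreasing, $W_iW_{i'}\le W_{i+i'}$. The step from $s$ to $s+1$ then follows from \eqref{leibniz} and
\[
\sum_{r=0}^j(r+1)\binom{2s+r+1}{r+1}
=(2s+1)\sum_{r=0}^j\binom{2s+r+1}{r}
=(2s+1)\binom{2s+j+2}{j}.
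\]
The right-hand side of \eqref{majorant} is at most $M(8B)^ss!\,2^jW_{j+s}$.

Expand \eqref{words} into $2^k$ terms. The steps are nonincreasing and $h_i\le1/(8Bi\ell_i)$. Hence a term with $s$ Lie derivatives has coefficient at most $h_1\cdots h_s\le1/((8B)^ss!\,W_s)$. It contributes at most $M2^jW_{j+s}/W_s\le M(2\ell_{j+k})^j$.
\end{proof}

\begin{lemma}\label{lem:fine}
Let $w\in\Delta^k$ and $N=m+k$. Then
\begin{equation}\label{fine}
[\phi_w]_j\le M(4\ell_{2N})^j\Big(\frac{N^j}{j!}\Big)^{1/4},\qquad1\le j\le N+3.
\end{equation}
\end{lemma}
\begin{proof}
Since $N\ge4$, we have $(j!)^{1/j}\le(j+1)/2\le N$ in this range. Thus the last factor in \eqref{fine} is at least $1$, which settles $k=0$. It also settles $N<j\le N+3$ for every $k$, by Lemma \ref{lem:crude}, because then $k\le j$ and $j+k\le2N$.

For $k\ge1$ and $1\le j\le N$ we use induction on $k$. Write $\phi_w=(1+h\Lie)v$, where $h=h_k$, $\Lie=\Lie_{d_k}$ and $v=\phi_{(d_1,\dots,d_{k-1})}$. Let $\Lambda:=\ell_{2N}$, so that $hB\Lambda=1/(20N)$. The induction hypothesis gives
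\[
[v]_i\le A_i:=M(4\Lambda)^i\Big(\frac{(N-1)^i}{i!}\Big)^{1/4},\qquad1\le i\le N+2.
\]
Let $\Phi_s$ be the flow of $F(\cdot,d_k)$. It maps $\Omega$ into $\Omega$ for $s\ge0$. Hence, by Taylor's formula, every smooth $g$ satisfies
\begin{equation}\label{taylor}
|(1+h\Lie)g(z)-g(\Phi_hz)|\le\tfrac12h^2\sup_\Omega|\Lie^2g|,\qquad z\in\Omega,
\end{equation}
where $\Lie^2g=D^2g[F,F]+Dg[DF\,F]$. Apply \eqref{taylor} to $g=D^jv[e_1,\dots,e_j]$, and bound the terms of \eqref{leibniz} with $I\ne\emptyset$ directly. This yields
\begin{equation}\label{recursion}
[\phi_w]_j\le A_j+\frac{h^2B^2}2\Big((j+1)(j+2)A_{j+2}+\Lambda(j+1)A_{j+1}\Big)
+hB\sum_{i=1}^j\Lambda^i(j-i+1)A_{j-i+1}.
\end{equation}

We have $A_{j+1}\le4\Lambda(N/j)^{1/4}A_j$ and $A_{j+2}\le16\Lambda^2(N/j)^{1/2}A_j$. Also $(j+1)(j+2)\le6j^2$ and $j+1\le2j^2$. So the second term of \eqref{recursion} is at most
\[
\frac{96+8}{800}\Big(\frac jN\Big)^{3/2}A_j\le0.13\,\frac jN\,A_j.
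\]
For $2\le i\le N$ we have $A_{i-1}/A_i=(4\Lambda)^{-1}(i/(N-1))^{1/4}\le1/(3\Lambda)$. So the third term is at most
\[
hB\Lambda j\sum_{i\ge1}3^{1-i}A_j=0.075\,\frac jN\,A_j.
\]
Therefore
\[
[\phi_w]_j\le\Big(1+\frac j{4N}\Big)A_j\le\Big(\frac N{N-1}\Big)^{j/4}A_j,
\]
which is \eqref{fine}.
\end{proof}

\subsection{Technical Proofs}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:nonneg}}]
Let $P(s)=s^p-\sum_{i<p}\delta_is^i$. On the unit circle, $\phi(e^{\mathrm i\theta})=\sum_{k\in\mathbb Z}2^{-|k|}e^{\mathrm ik\theta}$. By \eqref{delta}, the residual $\rho(\theta):=\delta_p-P(\partial_\theta)\phi(e^{\mathrm i\theta})$ is non-negative. Hence its mean $\bar\rho$ dominates its Fourier coefficients:
\[
\bar\rho\ge2^{-k}|P(\mathrm ik)|,\qquad k\ge1.
\]
The error $u(t)=\psi(x,t)-\phi(\xi(t;x))$ from $x=e^{\mathrm i\theta}$ solves $P(\partial_t)u=\rho(\theta+t)$, with zero initial conditions. Its mean over $\theta$ is $\bar\rho\,G(t)$, where $G$ is the step response of $1/P$:
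\[
G(t)=\sum_{j\ge0}c_j\frac{t^{p+j}}{(p+j)!},\qquad
\sum_{j\ge0}c_js^{-j}=\Big(1-\sum_{i=1}^p\delta_{p-i}s^{-i}\Big)^{-1}.
\]
Here $c_0=1$ and all $c_j\ge0$. It suffices to show that $\bar\rho\,G(16)\ge1/2$.

Let $R$ be the positive root of $P$, or $R=0$ if $P(s)=s^p$. For integers $k\ge\max\{1,2R\}$ we have $\sum_i\delta_{p-i}k^{-i}\le R/k\le1/2$, and so $|P(\mathrm ik)|\ge k^p/2$.

If $R\le p$, take $k=2p$. Then $\bar\rho\ge\frac12(p/2)^p$ and $G(16)\ge(16/p)^p$, which suffices.

If $R>p$, take $k=\lceil2R\rceil\le3R$, so that $\bar\rho\ge\frac12\,8^{-R}R^p$. Consider the random walk from $0$ whose steps equal $i\in\{1,\dots,p\}$ with probability $\delta_{p-i}R^{-i}$. It visits $j$ with probability $c_jR^{-j}$. Hence any $p$ consecutive numbers $c_jR^{-j}$ sum to at least $1$. Use those for which $i=p+j$ runs from $\lceil R\rceil$ to $\lceil R\rceil+p-1$. Since $R\le i\le2R$,
\[
G(16)\ge R^{-p}\min_i\frac{(16R)^i}{i!}\ge R^{-p}8^R,
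\]
and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:euler}}]
We keep the notation of the proof of Lemma \ref{lem:fine}. By \eqref{fine},
\[
\sup_\Omega|\Lie^2v|\le B^2\big(2[v]_2+\Lambda[v]_1\big)\le36MB^2\Lambda^2N^{1/2}.
\]
Thus \eqref{taylor}, with $g=v$, gives
\[
|\phi_w(x)-v(\Phi_hx)|\le0.045\,MN^{-3/2},\qquad\forall x\in\Omega.
\]
Repeat this for $v$ at the point $\Phi_hx\in\Omega$, and continue until the word is empty. The points visited are the switching points of $\xi(\cdot\,;x,d_w)$, and the last value is $\phi(\xi(t_k;x,d_w))$. The errors add up to at most
\[
0.045\,M\sum_{N>m}N^{-3/2}\le\frac{0.09\,M}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:converse}}]
Each $d_w$ is an admissible disturbance, so \eqref{shadow} gives
\begin{equation}\label{Yk}
Y_k(x)\le\bar\phi(x,t_k)+\frac M{10\sqrt m}\le2M,\qquad\forall k\ge0,\ \forall x\in\Omega.
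\end{equation}
This proves \eqref{closure}, and Lemma \ref{lem:comparison} gives $\psi,\mu\ge\bar\phi$.

Let $K(t)$ be the birth process that starts at $0$, jumps from $k-1$ to $k$ at rate $\lambda_k$, and is absorbed at $p$ at the random time $\Theta$. System \eqref{chain} is its backward equation. Hence, with $y_k=\psi_k(0)$ and $y_p=2M$,
\begin{equation}\label{birth}
\psi_0(t)=\E\,y_{K(t)}.
\end{equation}
For $\mu$, the sequence $y_k$ is nondecreasing. So $\mu$ is nondecreasing in $t$, and $\mu\ge\hat\phi$.

Let $a:=20B\ell_1$. Before absorption, $t_{K(t)}$ makes jumps of size $h_k$ at rate $1/h_k$. Thus $X(t):=t_{K(t)}-\min\{t,\Theta\}$ is a martingale, and its second moment is the expected sum of its squared jumps. For $t\le t_p$ we have $|t_{K(t)}-t|\le|X(t)|$. Therefore
\begin{equation}\label{clock}
\E(t_{K(t)}-t)^2\le\sum_{k\ge1}h_k^2\le\frac1{a^2m}.
\end{equation}
For $t\le T_p=t_p-1/a$, Chebyshev's inequality then gives $\Prob(K(t)=p)\le1/m$.

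The function $\bar\phi(x,\cdot)$ is at least $-M$, and it is Lipschitz with constant $MB\ell_1=Ma/20$. By \eqref{Yk}, the data of $\psi$ satisfy
\[
y_k\le\bar\phi(x,t)+\frac{Ma}{20}|t_k-t|+\frac M{10\sqrt m}+3M\,\mathbf 1_{\{k=p\}},\qquad0\le k\le p.
\]
Taking expectations in \eqref{birth} and using \eqref{clock}, we obtain
\[
\psi(x,t)-\bar\phi(x,t)\le\frac M{20\sqrt m}+\frac M{10\sqrt m}+\frac{3M}m\le\frac{2M}{\sqrt m}.
\]
The same computation applies to $\mu$ and $\hat\phi$. Indeed, $\hat\phi$ has the same Lipschitz constant, and $\max_{j\le k}Y_j(x)\le\hat\phi(x,t_k)+M/(10\sqrt m)$.

Finally, $\frac1{N\ell_{2N}}\ge\frac1{2N\ell_{2N}}+\frac1{(2N+1)\ell_{2N+1}}$. Summing over $m<N\le m+p$ gives $20Bt_p\ge S_{2m+2p+1}-S_{2m+1}$, which implies \eqref{horizon}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $E_1,E_2,\dots$ be independent exponential variables with rates $\beta_j=j\ell_j/2$. For $t\ge0$, define
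\[
g_k(t):=\Prob\Big(\sum_{k<j\le p}E_j\le t\Big),\qquad g:=g_0.
\]
For $k<p$ we have $g_k(0)=0$ and $\dot g_k=\beta_{k+1}(g_{k+1}-g_k)$. If $p$ is finite, $g_p\equiv1$. The rates increase, so by induction $g^{(j)}$ is a linear combination of $g_0,\dots,g_{\min\{j,p\}}$ whose coefficients have absolute sum at most $\prod_{i\le j}2\beta_i=j!\,W_j$. Consequently,
\begin{equation}\label{flat}
|g^{(j)}|\le j!\,W_j\ \text{ on }[0,\infty)\text{ for all }j,\qquad
g^{(j)}(0)=0\ \text{ for }j<p.
\end{equation}
The full sum has mean $2S_p$, so Markov's inequality gives $g(t)\ge1/2$ for $t\ge4S_p$. The function $g$ extends smoothly to $\real$: as an exponential polynomial if $p<\infty$, and by zero if $p=\infty$.

Let $U=\{z\in\real^2:z_2\ne0\}$, $\Omega=[0,\infty)\times\{-1,1\}$ and $F\equiv(B,0)$. Set $\phi(z)=Mg(z_1)$ for $z_2>0$, and $\phi(z)=0$ for $z_2<0$. By \eqref{flat}, Assumption \ref{ass:1} holds, and all Lie derivatives of order less than $p$ vanish at both $x^\pm=(0,\pm1)$. Hence, for every bound of order $p$ and every $t\ge4S_p/B$,
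\[
\psi(x^-,t)=\psi(x^+,t)\ge Mg(Bt)\ge M/2,
\]
whereas $\bar\phi(x^-,t)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stc}}]
Let $\tau^\nu$ and $\hat\phi^\nu$ refer to the system with vector field $\chi F$. On $\{|\xi|\le r_1\}$ we have $1\le\chi\le1+\sigma_\nu$, where $\sigma_\nu\to0$ as $\nu\to\infty$. In the interior of $\Omega$, solutions of the two systems correspond through a change of time, which preserves the class of admissible disturbances. By Assumption \ref{ass:2}, they stay in $\{|\xi|\le r_1\}$ until $\phi$ first vanishes. Hence
\begin{equation}\label{timechange}
\frac{\tau(x)}{1+\sigma_\nu}\le\tau^\nu(x)\le\tau(x),\qquad x\in\mathrm Z.
\end{equation}

(a) In \eqref{birth}, the data of $\mu$ are nondecreasing, from $y_0=\phi(x,0)<0$ to $y_p=2M>0$. For $t>0$,
\[
\partial_t\mu(x,t)=\sum_{k=1}^p\Prob(K(t)=k-1)\,\lambda_k(y_k-y_{k-1})>0,
\]
and $\mu(x,t)\to2M$ as $t\to\infty$. This gives the unique zero and the disjointness of the regions. If $\mu(x,\tau_i)\le0$, then $\hat\phi^\nu(x,t)\le\mu(x,t)<0$ for all $t<\tau_i$. Thus $\tau_i\le\tau^\nu(x)\le\tau(x)$.

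(b) The function $\hat\phi^\nu$ is continuous, so $\{x:\tau^\nu(x)>t\}=\{x:\hat\phi^\nu(x,t)<0\}$ is open in $\mathrm Z$. By \eqref{timechange}, $\tau=\sup_\nu\tau^\nu$, so $\tau$ is lower semicontinuous and $\inf_{Q_i}\tau>\tau_i$. Using \eqref{timechange} again, fix $\nu$ such that $\tau^\nu>\tau_i$ on $Q_i$ for every $i$. By compactness, there is $\epsilon>0$ with $\hat\phi^\nu(\cdot,\tau_i)<-\epsilon$ on every $Q_i$.

Choose $m$ with $2M/\sqrt m\le\epsilon$, and then $p$ with $T_p\ge\tau_q$. This is possible since $S_\infty=\infty$. By \eqref{tight}, $\mu(\cdot,\tau_i)<0$ on $Q_i$, which is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stability}}]
(a) Clearly $V\ge Y_0=|x|^2$. Since $F(0,d)=0$, each $\phi_w$ vanishes at the origin together with its gradient. By compactness of $\Omega$ and $\Delta$, we get $V\le C'|x|^2$. Inequality \eqref{lyap} is \eqref{closure} with $\kappa=v_p$ and $\delta=0$. The functions $\psi_k(t)=V(x)v_ke^{-2\gamma t}$ solve \eqref{chain}, and $\psi_k(0)\ge Y_k(x)$. Lemma \ref{lem:comparison} gives the decay of $V$.

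(b) We need the error in \eqref{shadow} to be proportional to $|x|^2$, with gains independent of $x$. We may assume that $R:=\max_\Omega|z|>0$. Choose $L$ with $|F(z,d)|\le L|z|$ on $\Omega\times\Delta$, and let
\[
B_1:=\max\{B,\,LCR\},\qquad
M_1:=\max\Big\{C^2,\ \frac{2C}{\ell_1R},\ \frac1{\ell_1\ell_2R^2}\Big\}.
\]
Fix $x\in\Omega$ with $r:=|x|>0$. The closure of the set reachable from $x$ is invariant and lies in $\Omega\cap\{|z|\le Cr\}$. On this set, Assumption \ref{ass:1} holds with constants
\[
B'=B_1r/R,\qquad \ell_j'=\ell_jR/r,\qquad M'=M_1r^2.
\]
Indeed, $[F]_0\le LCr\le B'$, and $[F]_j\le BW_j\le B'(R/r)^jW_j$ for $j\ge1$. Also $[\phi]_0\le C^2r^2$, $[\phi]_1\le2Cr$, $[\phi]_2=1$, and the higher derivatives of $\phi$ vanish.

Since $B'\ell'_j=B_1\ell_j$, the gains \eqref{gains} are the same for all $x$. Theorem \ref{thm:euler} yields
\begin{equation}\label{relative}
Y_p(x)\le\Big(C^2e^{-2\gamma_0t_p}+\frac{M_1}{10\sqrt m}\Big)|x|^2,\qquad\forall x\in\Omega.
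\end{equation}
Fix $\gamma_1\in(\gamma,\gamma_0)$, and choose $T>0$ with $C^2e^{-2\gamma_0T}\le\frac12e^{-2\gamma_1(T+1)}$. Next, choose $m$ so large that
\[
h_1\le1,\qquad 1-2\gamma h_1\ge\gamma/\gamma_1,\qquad
\frac{M_1}{10\sqrt m}\le\tfrac12e^{-2\gamma_1(T+1)}.
\]
Since $S_\infty=\infty$, there is $p$ with $T\le t_p\le T+1$. The factor in \eqref{relative} is then at most $e^{-2\gamma_1(T+1)}$. On the other hand, $\log(1-y)\ge-y/(1-y)$ for $y\in[0,1)$ gives $v_p\ge e^{-2\gamma_1t_p}\ge e^{-2\gamma_1(T+1)}$. This proves \eqref{lyap}.

For the last statement, let $g$ be the function in \eqref{flat} with $p=\infty$, extended by zero. On the closed unit disc, consider
\[
\dot z=(-z_2,z_1)-g\big(8S_\infty(z_1+\tfrac12)\big)\,z.
\]
By \eqref{flat} and Leibniz's rule, Assumption \ref{ass:1} holds with a constant multiple of $\ell$. The polar angle increases at unit speed and $|z|$ never increases. Whenever $z_1\ge0$, we have $\frac d{dt}\log|z|\le-\frac12$. Hence the system is exponentially stable. On the open set $z_1<-\frac12$, however, $\Lie^k|z|^2=0$ for all $k\ge1$. There the left-hand side of \eqref{lyap} equals $|z|^2>v_p|z|^2$.
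\end{proof}

\begin{thebibliography}{99}
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{anta} A. Anta and P. Tabuada, ``Exploiting isochrony in self-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012. arXiv:1009.5208.
\bibitem{source} G. Delimpaltadakis and M. Mazo Jr., ``Isochronous partitions for region-based self-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021. arXiv:1904.08788.
\bibitem{gunderson} R. W. Gunderson, ``A comparison lemma for higher order trajectory derivatives,'' \emph{Proc. Amer. Math. Soc.}, vol. 27, 1971.
\bibitem{perturbed} G. Delimpaltadakis and M. Mazo Jr., ``Region-based self-triggered control for perturbed and uncertain nonlinear systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 8, 2021. arXiv:2005.00473.
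\bibitem{butz} A. R. Butz, ``Higher order derivatives of Liapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol. 14, 1969.
\bibitem{meigoli} V. Meigoli and S. K. Y. Nikravesh, ``A new theorem on higher order derivatives of Lyapunov functions,'' \emph{ISA Trans.}, vol. 48, 2009.
\bibitem{ahmadi} A. A. Ahmadi and P. A. Parrilo, ``On higher order derivatives of Lyapunov functions,'' in \emph{Proc. American Control Conf.}, 2011.
\bibitem{peet} M. M. Peet and A. Papachristodoulou, ``A converse sum of squares Lyapunov result with a degree bound,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012. arXiv:1201.2619.
\bibitem{nguyen} Q. Nguyen and K. Sreenath, ``Exponential control barrier functions for enforcing high relative-degree safety-critical constraints,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{xiao} W. Xiao and C. Belta, ``Control barrier functions for systems with high relative degree,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
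\bibitem{agrawal} D. R. Agrawal and D. Panagou, ``Safe control synthesis via input constrained control barrier functions,'' arXiv:2104.01704, 2021.
\bibitem{blanchini} F. Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol. 35, 1999.
\bibitem{hirschman} I. I. Hirschman and D. V. Widder, \emph{The Convolution Transform}. Princeton Univ. Press, 1955.
\bibitem{badalyan} G. V. Badalyan, \emph{Quasipower Series and Quasianalytic Classes of Functions}. Amer. Math. Soc., 2002.
\bibitem{nussbaum} A. E. Nussbaum, ``Quasi-analytic vectors,'' \emph{Ark. Mat.}, vol. 6, 1965.
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{jungers} R. M. Jungers and P. Tabuada, ``Non-local linearization of nonlinear differential equations via polyflows,'' arXiv:1902.04507, 2019.
\bibitem{zhu} M. Zhu \emph{et al.}, ``Fixing divergence in Carleman linearization via analytical continuation,'' arXiv:2607.05873, 2026.
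\bibitem{beauchard} K. Beauchard, J. Le Borgne, and F. Marbach, ``On expansions for nonlinear systems: error estimates and convergence issues,'' \emph{C. R. Math.}, vol. 361, pp. 97--189, 2023.
\bibitem{leborgne} J. Le Borgne and F. Marbach, ``Local convergence of Sussmann's infinite product for analytic vector fields,'' arXiv:2606.14500, 2026.
\end{thebibliography}
\end{document}
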